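# Finite-sample inference in exponential families by conditioning on lines: An application to comparisons relative to a preferred direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing von Mises populations relative to a preferred direction involves nuisance parameters that ordinary conditioning does not remove. We show that conditional laws on lines suffice for finite-sample inference in every exponential family whose sufficient statistic has a continuous density. These laws define a parameter-free set around the observation. The range of any statistic over this set gives confidence limits for the median of that statistic. In the normal location family, this result is the Gaussian isoperimetric inequality. A second construction gives a confidence set for every parameter with a continuous unbiased estimator. For compactly supported families with polynomially decaying characteristic functions, the first set is asymptotically the Wald ellipsoid with a one-dimensional normal critical value, and the second is asymptotically no wider than the Wald interval for linear contrasts. Both limits are uniform in the number of groups when the group means lie in a fixed interior compact set. For von Mises samples of size at least five and arbitrary concentrations, we obtain tests of guaranteed level for a difference of mean directions and for equal angular departures. We also obtain confidence sets for cosine-loss and Busemann contrasts. The Busemann interval requires one constant that depends only on the sample sizes.

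## 1 Introduction

### 1.1 Unknown concentrations complicate the comparison

Suppose that two treatments produce circular responses and that responses near a known direction are preferred. Rotate the circle so that this direction is zero. Let group $g$ have a von Mises distribution with mean direction $\mu_g\in(-\pi,\pi]$ and concentration $\kappa_g\ge0$. Write $A=I_1/I_0$ and $C(\kappa)=\kappa A(\kappa)$.

Biswas et al. (2016) compare treatments through the angular departure $|\mu_g|$ and the cosine loss $1-A(\kappa_g)\cos\mu_g$. Banerjee, Biswas and Prusty (2026) propose the Busemann score

$$
\beta(\mu,\kappa)=\log\{\sqrt{1+C(\kappa)}-\sqrt{C(\kappa)}\cos\mu\}. \tag{1}
$$

The reference distributions of these procedures are asymptotic. The limit for the score test is pointwise in the concentrations, and its simulated level reaches 8.60% at nominal 5% with twenty observations per group. Their cataract samples are of about that size.

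The difficulty is a general one. Conditioning gives exact inference for a linear function of the natural parameter, because it confines the sufficient statistic to a line (Lehmann and Romano, 2005, Chapter 4). None of the three criteria is such a function. The same obstacle arises in the circular Behrens–Fisher problem, where mean directions are compared without the common concentration assumed by Watson and Williams (1956).

### 1.2 Conditioning on every line

We use all lines through the observation. Theorem 1 shows that their conditional laws control every event of known minimum probability, in any dimension. Theorem 2 gives the corresponding result for expectations. Theorem 3 shows that, in regular compactly supported families, searching over all lines has no first-order cost.

The main tool is the localization method of Lovász and Simonovits (1993) and Kannan, Lovász and Simonovits (1995), in the form of Fradelizi and Guédon (2004). The reduction of a three-set inequality to intervals also follows that literature. Bobkov (2003) used localization to prove Gaussian isoperimetry for measures more log-concave than the Gaussian. Lovász and Vempala (2007) used it for log-concave measures and the cross-ratio distance. Related decompositions for Gaussian and Ising measures appear in Klartag (2018) and Eldan, Koehler and Zeitouni (2022). Our inequality places no shape restriction on the base density, and its enlargement is determined exactly by conditional tail probabilities. Integration along a line is also used in the directional tests of Davison et al. (2014), where the justification is generally asymptotic.

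Individual problems have other finite-sample solutions. One can maximize a tail probability over a confidence set for the nuisance parameter (Berger and Boos, 1994), or apply sign changes to symmetric block estimates (Canay, Romano and Shaikh, 2017). The closest statistical idea is that of Kuchibhotla, Balakrishnan and Wasserman (2024), who turn a bound on median bias into a confidence interval by splitting the sample. Our sets are nonrandomized functions of the sufficient statistic and need no splitting. To our knowledge, Theorems 1 and 2 are new for general exponential families.

Section 2 defines the sets, and Section 3 states their properties. Section 4 treats the three circular criteria. Proofs are in the appendices.

## 2 Sampling model and conditional laws on lines

### 2.1 Sampling model

Let $\Omega\subset\mathbb R^d$ be open and convex. Let $p:\Omega\to[0,\infty)$ be continuous and known, and put $p=0$ elsewhere. We observe $X$ with law

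$$
P(dx)\ \propto\ w(x)\,p(x)\,dx,\qquad w\ge0\ \text{log-concave and unknown}. \tag{2}
$$

The choice $w(x)=e^{\eta^\top x}$ gives an exponential family. Model (2) also includes its members conditioned on convex events.

For $G$ independent von Mises samples, identify $\mathbb R^2$ with $\mathbb C$ and take $X_g=n_g^{-1}\sum_je^{i\Theta_{gj}}$. Then $\Omega$ is a product of open unit disks, $\eta_g=n_g\kappa_ge^{i\mu_g}$ and $p(x)=\prod_gp_{n_g}(x_g)$. Here

$$
p_n(x)=\frac{n^2}{2\pi}\int_0^\infty J_0(n|x|t)\,J_0(t)^n\,t\,dt \tag{3}
$$

is the density of the mean of $n$ uniform unit vectors (Mardia and Jupp, 2000). It is continuous for $n\ge5$, because $J_0(t)=O(t^{-1/2})$.

### 2.2 A set around the observation

For distinct $x,y\in\Omega$, let $\nu_\lambda$ be the probability law with density proportional to

$$
e^{\lambda u}\,p\{y+u(x-y)\},\qquad u\in\mathbb R.
$$

The number $\lambda$ ranges over the interior of the set where the integral is finite and positive. This is the form taken by an exponential family conditioned on the line through $x$ and $y$.

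Fix $q,\alpha>0$ with $q+\alpha<1$, and define

$$
\begin{aligned}
\pi_q(x,y)&=\inf\{\nu_\lambda[1,\infty):\ \nu_\lambda(-\infty,0]\le q\},\\
\mathcal B_{\alpha,q}(x)&=\{y\in\Omega:\ \pi_q(x,y)\ge\alpha\}.
\end{aligned} \tag{4}
$$

We set $\inf\emptyset=1$ and $\pi_q(x,x)=1$, and write $\mathcal B_\alpha=\mathcal B_{\alpha,1/2}$.

The laws $\nu_\lambda$ increase stochastically with $\lambda$. Hence the infimum is attained by the law that has $y$ as its $q$-quantile, whenever there is one. For $q=1/2$, one tilts the line until $y$ is the median and records the tail probability beyond $x$.

The definition gives the following monotonicity property.

**(M)** If $y\notin\mathcal B_{\alpha,q}(x)$ and $y',y,x,x'$ lie on a line in this order, with $y'=y$ or $x'=x$ allowed, then $y'\notin\mathcal B_{\alpha,q}(x')$.

In particular, the set is star-shaped about $x$.

### 2.3 Needles and their central parts

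A *needle* is either a point mass in $\Omega$ or a probability law on a compact segment in $\Omega$ whose density is $p$ times the exponential of an affine function. Let $m_\nu$ be the mean of a needle $\nu$. For $0<\alpha<1$, call a point $x$ of its segment *central* if

$$
\nu\{x':|x'-m_\nu|\ge|x-m_\nu|\}\ge\alpha .
$$

The atom of a point mass is central. The central points of any needle have probability at least $1-\alpha$. For continuous $f:\Omega\to\mathbb R$, put

$$
\begin{aligned}
\mathcal C_f(x)&=\text{closure of }\Big\{\int f\,d\nu:\ x\text{ is central for }\nu\Big\},\\
\mathcal M_\alpha(x)&=\{m_\nu:\ x\text{ is central for }\nu\}.
\end{aligned} \tag{5}
$$

For linear $f$, the set $\mathcal C_f(x)$ is the closure of $f\{\mathcal M_\alpha(x)\}$. The sets in (4) and (5) do not involve $w$.

## 3 Finite-sample inference with unrestricted parameters

### 3.1 An isoperimetric inequality

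**Theorem 1 (Isoperimetry for exponential families).** *Under (2), every Borel set $S\subset\Omega$ satisfies*

$$
P\{\mathcal B_{\alpha,q}(X)\cap S\ne\emptyset\}\ \ge\ (1-\alpha)\min\{1,\,P(S)/q\}. \tag{6}
$$

The proof is in Appendix A.2. Let $f$ be any Borel function, and suppose that $P\{f(X)\le\tau\}\ge q$ and $P\{f(X)\ge\tau\}\ge q$. Applying (6) to these two events gives

$$
P\Big\{\inf_{\mathcal B_{\alpha/2,q}(X)}f\ \le\ \tau\ \le\sup_{\mathcal B_{\alpha/2,q}(X)}f\Big\}\ \ge\ 1-\alpha . \tag{7}
$$

With $q=1/2$, this is a confidence interval for any median of $f(X)$. It requires no variance estimate and no smoothness of $f$. Theorem 1 also turns a valid test at level $1/2$ into a valid test at any smaller level $\alpha$: reject when $\mathcal B_\alpha(X)$ misses the original acceptance region.

Write $z_a=\Phi^{-1}(a)$. For $p(x)=e^{-|x|^2/2}$, the set $\mathcal B_{\alpha,q}(x)$ is the ball of radius $z_{1-\alpha}+z_{1-q}$ about $x$. With $P(S)=q$, inequality (6) is then the theorem of Sudakov and Tsirelson (1974) and Borell (1975), and half-spaces give equality. For general $p$, the set is essentially the smallest monotone choice that remains valid after conditioning.

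**Proposition 1 (Minimality).** *Let a rule $x\mapsto\mathcal B'(x)$ have property (M). Suppose that, under every law $\nu_\lambda$ on a line, it misses each closed half-line of probability $q$ with probability at most $\alpha$. If $\pi_q(x,y)>\alpha$ and $y$ is the $q$-quantile of some $\nu_\lambda$ on the line from $y$ to $x$, then $y\in\mathcal B'(x)$.*

### 3.2 Parameters with an unbiased estimator

The second construction needs no information about median bias.

**Theorem 2 (Confidence sets for expectations).** *Under (2), every continuous $f$ with $E|f(X)|<\infty$ satisfies*

$$
P\{Ef(X)\in\mathcal C_f(X)\}\ge1-\alpha .
$$

Appendix A.3 gives the proof. In particular, the theorem covers every linear function of the mean parameter. Examples are contrasts of normal means with unequal unknown variances, and linear combinations of variance components estimated by independent mean squares.

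### 3.3 Size of the sets

Let $X_1,\dots,X_G$ be the means of independent samples of sizes $n_1,\dots,n_G$ from a natural exponential family on $\mathbb R^r$. The groups may have different parameters. We use the following condition.

**(R)** The family has compact support. For some $\varrho>0$, the characteristic function of one observation is $O(|t|^{-\varrho})$, locally uniformly in the natural parameter.

The von Mises family satisfies (R) with $\varrho=1/2$, by van der Corput's lemma. Let $\Omega_0$ be the interior of the convex hull of the support, and take $\Omega=\Omega_0^G$. Let $V(y)$ be the covariance of the member with mean $y$. Define the Wald norm and ellipsoid by

$$
\|b\|_x^2=\sum_{g=1}^Gn_g\,b_g^\top V(x_g)^{-1}b_g,\qquad
\mathcal E(x,t)=\{y:\|y-x\|_x\le t\}.
$$

**Theorem 3 (One-dimensional critical values).** *Assume (R). Fix $q$, $\alpha$, $\epsilon>0$ and a compact set $K\subset\Omega_0$, and put $t_*=z_{1-\alpha}+z_{1-q}$. There is an $n_0$, independent of $G$, such that for $\min_gn_g\ge n_0$ and all $x\in K^G$,*

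$$
\mathcal E(x,t_*-\epsilon)\subset\mathcal B_{\alpha,q}(x)\subset\mathcal E(x,t_*+\epsilon), \tag{8}
$$

$$
\mathcal M_\alpha(x)\subset\mathcal E(x,z_{1-\alpha/2}+\epsilon). \tag{9}
$$

The proof is in Appendix B. For a two-sided 95% interval with $q=1/2$, the limiting radius is 1.96 whatever the number of groups. The radius of a joint confidence ellipsoid grows like $\sqrt{rG}$.

For fixed $G$ and fixed parameters, let $f$ be continuously differentiable with nonzero gradient at the true mean. Then (8) and Taylor's formula show that the endpoints in (7), with $q=1/2$, are

$$
f(X)\pm\{z_{1-\alpha/2}+o_p(1)\}\,\widehat s, \tag{10}
$$

where $\widehat s$ is the delta-method standard error. The sets $\mathcal B_{\alpha,q}$ decrease in both indices. Thus (10) also holds when the indices only converge to $\alpha/2$ and $1/2$.

## 4 Comparisons relative to a preferred direction

Throughout this section, the samples are independent and von Mises, with every $n_g\ge5$. For two groups, put $N=n_1+n_2$. *Pointwise* limits refer to fixed parameters with $\kappa_1,\kappa_2>0$ and to $n_1/N$ converging in $(0,1)$.

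### 4.1 Mean directions and angular departures

Consider $H_\delta:\mu_1-\mu_2=\delta\pmod{2\pi}$. Put $F_\delta(y)=y_1\bar y_2e^{-i\delta}$ and $\gamma=\alpha/N$. Reject $H_\delta$ if either

1. $\operatorname{Im}F_\delta$ is positive throughout $\mathcal B_{(\alpha-\gamma)/2}(X)$ or negative throughout it, or
2. $\operatorname{Re}F_\delta$ is negative throughout $\mathcal B_\gamma(X)$.

The second condition separates $\delta$ from $\delta+\pi$. To test $|\mu_1|=|\mu_2|$, apply the test with $\delta=0$ to both $(X_1,X_2)$ and $(X_1,\bar X_2)$. Reject when both reject.

**Theorem 4 (Unequal concentrations).** *Both tests have level at most $\alpha$ for all $n_1,n_2\ge5$ and all $\kappa_1,\kappa_2\ge0$. Pointwise, the first agrees with probability tending to one with the Wald test based on*

$$
\frac{\operatorname{Arg}F_\delta(X)}{[\{n_1C(\widehat\kappa_1)\}^{-1}+\{n_2C(\widehat\kappa_2)\}^{-1}]^{1/2}},\qquad
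\widehat\kappa_g=A^{-1}(|X_g|). \tag{11}
$$

*The second agrees in the same sense with the $W$ test of Biswas et al. (2016).*

Appendix C.1 gives the proof. The agreement extends to contiguous alternatives, so the guarantee costs no limiting local power. Inverting the first test gives a confidence set for the circular Behrens–Fisher problem.

### 4.2 Cosine loss

A contrast of cosine losses is, up to sign, the expectation of $f(X)=\sum_gc_g\operatorname{Re}X_g$. By Theorem 2, $\mathcal C_f(X)$ has coverage at least $1-\alpha$ for all directions, all concentrations and any number of groups. By (9), it lies within $f(X)\pm(z_{1-\alpha/2}+\epsilon)\widehat s$ whenever $X\in K^G$ and $\min_gn_g\ge n_0$.

### 4.3 The Busemann contrast

Regard (1) as a function of the mean vector $A(\kappa)e^{i\mu}$, and put $\Delta(y)=\beta(y_1)-\beta(y_2)$. Then $\Delta(X)$ is the separate-fit estimate of the population contrast $\Delta_\beta$. Let $\mathcal J_q$ be the interval in (7) with $f=\Delta$. Define

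$$
q_*=\inf\ \min\big[P\{\Delta(X)\le\Delta_\beta\},\ P\{\Delta(X)\ge\Delta_\beta\}\big],
$$

where the infimum is over all directions and all $\kappa_1,\kappa_2\ge0$. This number depends only on $(n_1,n_2)$ and serves every confidence level.

**Theorem 5 (Score intervals).** *For all $n_1,n_2\ge5$ we have $0<q_*\le1/2$, and $q_*\to1/2$ as $\min(n_1,n_2)\to\infty$. At every parameter value,*

$$
P(\Delta_\beta\in\mathcal J_{q_*})\ge1-\alpha,\qquad
P(\Delta_\beta\in\mathcal J_{1/2})\ge1-\alpha-2(1-2q_*). \tag{12}
$$

*Pointwise, the endpoints of both intervals differ by $o_p(N^{-1/2})$ from those of the sandwich interval of Banerjee, Biswas and Prusty (2026).*

The proof is in Appendix C.2. The interval $\mathcal J_{1/2}$ needs no calibration, and it is asymptotically valid uniformly over all concentrations.

Suppose that $n_1=n_2$, $\kappa_1=\kappa_2$ and $\Delta_\beta=0$. The two fitted scores are then independent and identically distributed, so $\Delta(X)$ has median zero. By (7), $\mathcal J_{1/2}$ excludes zero with probability at most $\alpha$. This is the design in which the 8.60% rejection rate was observed.

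### 4.4 Implementation and scope

Evaluating $\pi_q(x,y)$ requires one-dimensional integrals and the solution of one monotone equation in $\lambda$. The radial function (3) can be tabulated for each sample size. Confidence limits require a global search over lines, or over needles for (5). Any outer approximation preserves coverage, whereas a local search may not.

We have no closed form for $q_*$. Any positive lower bound can replace it in the first inequality of (12). We have not assessed conservativeness numerically at small sample sizes.

## 5 Discussion

Classical conditioning removes nuisance parameters when the hypothesis selects a single direction in the sample space. Theorems 1 and 2 remove that requirement for medians and expectations. Under (R), allowing every direction leaves the one-dimensional critical value unchanged to first order.

The estimand determines which theorem applies. Symmetry supplies the required median for angular comparisons, and the cosine loss has an unbiased estimator. The Busemann score is handled through a uniform bound on median bias. Exact median unbiasedness cannot be expected in general, particularly where a gradient vanishes (Bei and Navjeevan, 2026).

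The guarantees are bounds on the level, and the tests need not be similar. The angular test shares the conservativeness of $W$ at joint alignment. The results also use the assumed base density, so they do not have the robustness to misspecification of a sandwich standard error.

## Appendix A. Localization and finite-sample proofs

### A.1 Localization

We use Theorems 1 and 2 of Fradelizi and Guédon (2004). Let $K$ be compact and convex, and let $F_1,F_2$ be bounded upper semicontinuous functions on $K$. Let $\mathcal P$ be the set of log-concave probability measures $\sigma$ on $K$ with $\int F_1\,d\sigma\ge0$. Those theorems give two facts. Every extreme point of $\operatorname{conv}\mathcal P$ is a point mass or has a log-affine density on a segment. The maximum of $\int F_2\,d\sigma$ over $\mathcal P$ is attained at a measure of this form.

**Lemma 1.** *Suppose that $\int F_1\,d\sigma\ge0$ and $\int F_2\,d\sigma>0$ for a log-concave probability measure $\sigma$ on $K$. Then the same inequalities hold for some $\sigma'$ that is a point mass or is log-affine on a segment in $K$. If $F_1$ is continuous and $\int F_1\,d\sigma=0$, one can arrange $\int F_1\,d\sigma'=0$.*

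*Proof.* The first claim is the cited result. For the second, let $\mathcal P_0\subset\mathcal P$ consist of the measures with $\int F_1\,d\sigma=0$. This set is weakly compact, since weak limits preserve log-concavity. By Bauer's maximum principle, $\int F_2\,d\sigma$ is maximized over the closed convex hull of $\mathcal P_0$ at an extreme point $\sigma'$. By Milman's theorem, $\sigma'\in\mathcal P_0$. In any expression of $\sigma'$ as a finite mixture of members of $\mathcal P$, every member lies in $\mathcal P_0$. Hence $\sigma'$ is also extreme in $\operatorname{conv}\mathcal P$. ∎

Let $\Omega'$ be the interior of $\Omega\cap\{w>0\}$. It is convex and $P(\Omega')=1$. Rational values of $\lambda$ suffice in (4), so $\pi_q$ is Borel. Needles have a finite-dimensional Borel parametrization. The events in Theorems 1 and 2 are therefore analytic sets and are Lebesgue measurable.

### A.2 Proofs of Theorem 1 and Proposition 1

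Put $\omega=1-q-\alpha$ and $T=\{x:\mathcal B_{\alpha,q}(x)\cap S=\emptyset\}$. Then $S$ and $T$ are disjoint, and $\pi_q(x,y)<\alpha$ for all $x\in T$ and $y\in S$. We prove

$$
1-P(S)-P(T)\ \ge\ \omega\min\{P(S)/q,\ P(T)/\alpha\}. \tag{13}
$$

This implies (6). Indeed, let $s=\min\{1,P(S)/q\}$. If $P(T)\le\alpha$, then (6) is immediate. Otherwise (13) gives $1-P(T)\ge qs+\omega s=(1-\alpha)s$.

**Reduction to a needle.** We may assume $P(S),P(T)>0$. Take compact sets $S_0\subset S\cap\Omega'$ and $T_0\subset T\cap\Omega'$, and numbers $0<a<P(S_0)$ and $0<b<P(T_0)$. Let $K$ be the convex hull of $S_0\cup T_0$. Apply Lemma 1 with

$$
\sigma(dx)\propto w(x)1_K(x)\,dx,\qquad F_1=(1_{S_0}-a)p,\qquad F_2=(1_{T_0}-b)p .
$$

Since $\int F_2\,d\sigma'>0$, the measure $p\,d\sigma'$ has positive mass. Its normalization is a needle $\nu$ with $\nu(S_0)\ge a$ and $\nu(T_0)>b$. It is not a point mass, because $S_0$ and $T_0$ are disjoint.

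**One gap.** Work on the line containing the needle. Call an open interval a *gap* if it avoids $S_0\cup T_0$ and has one endpoint $y\in S_0$ and the other endpoint $x\in T_0$. Let $I$ be a gap. Let $H_S$ and $H_T$ be the closed half-lines of its complement that start at $y$ and $x$, respectively.

Since $\pi_q(x,y)<\alpha$, some $\nu_\lambda$ on this line satisfies

$$
\nu_\lambda(H_S)\le q,\qquad \nu_\lambda(H_T)\le\alpha,\qquad \nu_\lambda(I)\ge\omega .
$$

The factor $p$ cancels in $\ell=d\nu/d\nu_\lambda$. Thus $\ell$ is an exponential restricted to a segment. It is quasi-concave, so

$$
\inf_I\ell\ \ge\ \min\Big\{\sup_{H_S}\ell,\ \sup_{H_T}\ell\Big\}.
$$

We also have $\nu(I)\ge\omega\inf_I\ell$, $\nu(H_S)\le q\sup_{H_S}\ell$ and $\nu(H_T)\le\alpha\sup_{H_T}\ell$. Therefore

$$
\nu(I)\ \ge\ \omega\min\{\nu(H_S)/q,\ \nu(H_T)/\alpha\}. \tag{14}
$$

**All gaps.** The compact sets $S_0$ and $T_0$ both meet the line and are a positive distance apart. Hence there is at least one gap and there are finitely many. Removing the gaps divides the line into blocks. Each block meets exactly one of $S_0$ and $T_0$, and the two types alternate.

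Direct each gap toward a half-line that attains the minimum in (14). This orients a finite path whose vertices are the blocks. Such an orientation has a source: a block whose one or two adjacent gaps all point away from it. The half-lines selected by these gaps cover every other block.

If the source meets $S_0$, the selected half-lines are of type $H_T$ and cover the part of $T_0$ on the line. By (14), the adjacent gaps have total mass at least $\omega\nu(T_0)/\alpha$. If the source meets $T_0$, the same argument gives total mass at least $\omega\nu(S_0)/q$. In either case,

$$
1-a-b\ \ge\ 1-\nu(S_0)-\nu(T_0)\ \ge\ \omega\min\{a/q,\ b/\alpha\}.
$$

By inner regularity, we can let $a\uparrow P(S)$ and $b\uparrow P(T)$. This proves (13) and Theorem 1. ∎

For Proposition 1, suppose that $y\notin\mathcal B'(x)$, and take $\nu_\lambda$ with $\nu_\lambda(-\infty,0]=q$. By (M), the set $\mathcal B'(x')$ misses this half-line for every $x'$ with $u\ge1$. Those points have probability at least $\pi_q(x,y)>\alpha$, a contradiction. ∎

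### A.3 Proof of Theorem 2

Let $\tau=Ef(X)$, and suppose that $P\{\tau\notin\mathcal C_f(X)\}>\alpha$. The sets $\mathcal C_f(x)$ are closed. Hence there are $\epsilon>0$ and a compact $T_0\subset\Omega'$ such that $P(T_0)>\alpha$ and $\operatorname{dist}\{\tau,\mathcal C_f(x)\}\ge\epsilon$ for all $x\in T_0$.

By integrability, there is a compact convex $K$ with $T_0\subset K\subset\Omega'$ for which $\tau_K=E\{f(X)\mid X\in K\}$ satisfies $|\tau_K-\tau|<\epsilon$. Apply the second part of Lemma 1 with

$$
\sigma(dx)\propto w(x)1_K(x)\,dx,\qquad F_1=(f-\tau_K)p,\qquad F_2=(1_{T_0}-\alpha)p .
$$

We obtain a needle $\nu$ with $\int f\,d\nu=\tau_K$ and $\nu(T_0)>\alpha$. Its central points have probability at least $1-\alpha$, so some $x\in T_0$ is central. Then $\tau_K\in\mathcal C_f(x)$, a contradiction. ∎

## Appendix B. Large-sample form of the sets

Below, $c$ and $c'$ are positive constants that may change from line to line. They do not depend on $G$ or on the sample sizes.

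### B.1 The base density along a line

**Lemma 2.** *Assume (R), and let $K\subset\Omega_0$ be compact. For large $\min_gn_g$, every $x\in K^G$ and every $b$ with $\|b\|_x=1$, the function $u\mapsto p(x+ub)$ is the exponential of an affine function times a function $h$ such that*

$$
h(u)\le e^{-cu^2}\quad(u\in\mathbb R),\qquad h(u)\to e^{-u^2/2}.
$$

*The convergence, as $\min_gn_g\to\infty$, is uniform in $G$, $x$, $b$ and bounded $u$.*

*Proof.* First consider one group, with base density $p_n$ for the sample mean $\bar Y$. Let $\varphi_y$ be the characteristic function of the member with mean $y\in K$. For $t\ne0$ we have $|\varphi_y(t)|<1$, since equality would persist at all integer multiples of $t$ and contradict (R). Combining this with a Taylor expansion at zero and the decay in (R) gives

$$
|\varphi_y(t)|\le(1+c|t|^2)^{-c'}\qquad(y\in K,\ t\in\mathbb R^r).
$$

Thus $|\varphi_y(t/\sqrt n)|^n\le(1+c|t|^2/n)^{-c'n}$, and this bound decreases in $n$.

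Let $f_{n,y}$ be the density of $\sqrt n(\bar Y-y)$ under the member with mean $y$. By Fourier inversion and dominated convergence, $f_{n,y}$ and its first two derivatives converge to those of the $N\{0,V(y)\}$ density. The convergence is uniform in the argument and in $y\in K$.

Put $\psi_n=-\log p_n$. The functions $-\log f_{n,y}(v)$ and $\psi_n(y+v/\sqrt n)$ differ by an affine function of $v$. Hence

$$
n^{-1}\nabla^2\psi_n(y)\to V(y)^{-1}\quad\text{uniformly on compact subsets of }\Omega_0. \tag{15}
$$

For the same reason, with $v=\sqrt n(y'-y)$,

$$
\begin{aligned}
D_n(y',y)&:=\psi_n(y')-\psi_n(y)-\nabla\psi_n(y)^\top(y'-y)\\
&=-\log\frac{f_{n,y}(v)}{f_{n,y}(0)}+\nabla\log f_{n,y}(0)^\top v .
\end{aligned} \tag{16}
$$

We claim that $D_n(y',y)\ge cn|y'-y|^2$ for large $n$, all $y\in K$ and all $y'$. Choose $\epsilon_0>0$ so that the closed $\epsilon_0$-neighbourhood of $K$ lies in $\Omega_0$. For $|y'-y|\le\epsilon_0$, the claim follows from (15).

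For $|y'-y|>\epsilon_0$, shift the natural parameter by a small fixed amount $s$ in the direction $y'-y$. The standardized densities under the shifted parameters are uniformly bounded. Changing measure gives

$$
f_{n,y}(v)\le c'\exp(-ns\epsilon_0+c'ns^2)\le c'e^{-cn}.
$$

For $y'$ in the bounded set $\Omega_0$, (16) now gives $D_n\ge cn-O(\sqrt n)$. Outside $\Omega_0$, we have $D_n=\infty$. This proves the claim.

For $G$ groups, take

$$
h(u)=\exp\Big\{-\sum_gD_{n_g}(x_g+ub_g,\,x_g)\Big\}.
$$

The sum $\sum_gn_g|b_g|^2$ is bounded above and below by positive constants. The claim therefore gives $h(u)\le e^{-cu^2}$. Also $\max_g|b_g|\to0$. By (15), each term in the exponent equals $\tfrac12u^2n_gb_g^\top V(x_g)^{-1}b_g$ times a factor that tends to one uniformly. Summing proves the limit. ∎

### B.2 Proof of (8)

Parametrize a line by $x+ub$, with $x\in K^G$ and $\|b\|_x=1$. In this subsection, let $\nu_\lambda$ have density proportional to $e^{\lambda u}h(u)$. By Lemma 2, it converges to $N(\lambda,1)$ in total variation for each fixed $\lambda$, uniformly in $G$, $x$ and $b$. A point $y=x+tb\in\Omega$ with $t>0$ lies outside $\mathcal B_{\alpha,q}(x)$ exactly when some $\lambda$ satisfies

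$$
\nu_\lambda[t,\infty)\le q,\qquad\nu_\lambda(-\infty,0]<\alpha. \tag{17}
$$

For $t\ge t_*+\epsilon$, the choice $\lambda=z_{1-\alpha}+\epsilon/2$ satisfies (17) in large samples.

For $t\le t_*-\epsilon$, the point $y$ belongs to $\Omega$ in large samples, and both inequalities fail at $\lambda_0=z_{1-\alpha}-\epsilon/2$. By stochastic monotonicity, the first fails for all $\lambda\ge\lambda_0$ and the second fails for all $\lambda\le\lambda_0$. This proves (8).

We also need a bound for levels $\gamma\to0$. For $\lambda\ge1$, Lemma 2 gives $\int_1^2e^{\lambda u}h(u)\,du\ge c'e^\lambda$. The integrals of $e^{\lambda u}h(u)$ over $(-\infty,0]$ and $[2\lambda/c,\infty)$ are each at most one. Choose $\lambda=O\{\log(1/\gamma)\}$ with $c'e^\lambda>1/\gamma$. Then (17) gives

$$
\mathcal B_\gamma(x)\subset\mathcal E\big(x,\,O\{\log(1/\gamma)\}\big), \tag{18}
$$

uniformly in $x\in K^G$ and large sample sizes.

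### B.3 Proof of (9)

**Lemma 3.** *Let $U$ have mean zero and density proportional to $e^{\lambda u-u^2/2}$ on an interval with endpoints $-\infty\le a<b\le\infty$. Then $P(|U|\ge t)\le2\{1-\Phi(t)\}$ for all $t\ge0$.*

*Proof.* By reflection, assume $\lambda\ge0$. The zero mean then forces $0<b\le-a$. Let $Z\sim N(0,1)$ and $k=E\{e^{\lambda Z}1(a\le Z\le b)\}$. Jensen's inequality gives

$$
1\ge P(a\le Z\le b)=k\,Ee^{-\lambda U}\ge k .
$$

The density of $|U|$ relative to that of $|Z|$ equals $\cosh(\lambda u)/k\ge1$ on $(0,b)$. It is nonincreasing on $(b,\infty)$. It therefore crosses one at most once, and from above. Hence $|U|$ is stochastically no larger than $|Z|$. ∎

Let $x\in K^G$ be central for a needle $\nu$ with mean $y\ne x$. Write $y=x+s(e-x)$, where $e$ is the endpoint of the segment beyond $y$. If $s>1/2$, every point of the segment at distance at least $|x-y|$ from $y$ lies at or behind $x$. These points have mass at least $\alpha$, which forces $s\le1-\alpha$. Thus $s\le s_0=\max(1/2,1-\alpha)$. Every $y_g$ therefore lies in the compact set

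$$
K'=(1-s_0)K+s_0\overline{\Omega}_0\subset\Omega_0 .
$$

Apply Lemma 2 on $K'$, with the line centred at $y$ and measured in $\|\cdot\|_y$. The needle is the law of a mean-zero variable $U$ with density proportional to $e^{\lambda u}h(u)$ on some $[a,b]$. Orient the line so that $\lambda\ge0$.

Consider any sequence of such needles with $\min_gn_g\to\infty$. After passing to a subsequence, one of two cases holds.

If $b\to0$, then $E|U|=2EU_+\le2b\to0$.

Otherwise $b\ge b_0>0$. The zero mean gives

$$
\int_{b_0/2}^{b_0}ue^{\lambda u}h(u)\,du\le\int_{-\infty}^0|u|h(u)\,du\le c',
$$

so $\lambda$ is bounded. Along a further subsequence, $\lambda$ converges and $a,b$ converge in the extended real line. By dominated convergence, $U$ converges to a mean-zero law of the form in Lemma 3.

In both cases, $\limsup P(|U|\ge z_{1-\alpha/2}+\epsilon/2)<\alpha$. Centrality of $x$ therefore forces $\|x-y\|_y\le z_{1-\alpha/2}+\epsilon/2$, uniformly in large samples. It follows that $\max_g|x_g-y_g|\to0$. By continuity of $V$, the ratio of $\|\cdot\|_x$ to $\|\cdot\|_y$ tends to one uniformly. This proves (9). ∎

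## Appendix C. Von Mises calculations

### C.1 Proof of Theorem 4

Put $Y_g=e^{-i\mu_g}X_g$. Its density is a radial function times $e^{k_g\operatorname{Re}y}$, where $k_g=n_g\kappa_g\ge0$. Under $H_\delta$, we have $F_\delta(X)=Y_1\bar Y_2$. This variable has the same law as its conjugate, so zero is a median of its imaginary part.

The real part is the Euclidean inner product $Y_1\cdot Y_2$. Put $H(y)=E\operatorname{sgn}(Y_1\cdot y)$, an odd function of $y$. Let $e=y/|y|$. Pair each $y_1$ satisfying $y_1\cdot e>0$ with its reflection $y_1'=y_1-2(y_1\cdot e)e$. Since $\operatorname{Re}y_1-\operatorname{Re}y_1'=2(y_1\cdot e)\operatorname{Re}e$, comparing the two densities gives $H(y)\operatorname{Re}y\ge0$. Hence

$$
EH(Y_2)\ \propto\ \int H(y)\sinh(k_2\operatorname{Re}y)\,p_{n_2}(y)\,dy\ \ge0 .
$$

Thus $P\{\operatorname{Re}F_\delta(X)\ge0\}\ge1/2$. Three applications of Theorem 1 bound the rejection probability by

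$$
(\alpha-\gamma)/2+(\alpha-\gamma)/2+\gamma=\alpha .
$$

If $|\mu_1|=|\mu_2|$, then the hypothesis with $\delta=0$ holds for at least one of $(X_1,X_2)$ and $(X_1,\bar X_2)$. The second test therefore also has level at most $\alpha$.

For the pointwise limit, (18) shows that both sets used by the test shrink in probability to the true mean $m$. If $H_\delta$ is false, then either $\operatorname{Im}F_\delta(m)\ne0$ or $\operatorname{Re}F_\delta(m)<0$. Both our test and the Wald test then reject with probability tending to one.

If $H_\delta$ is true, then $\operatorname{Re}F_\delta>0$ on both sets with probability tending to one. There $\operatorname{Im}F_\delta$ has the sign of the smooth function $\operatorname{Arg}F_\delta$. The delta-method standard error of this function is the denominator in (11). The agreement follows from (10) and the continuous limit law of (11).

Finally, $W=(|\widehat\mu_1|-|\widehat\mu_2|)^2/\sum_g\{n_gC(\widehat\kappa_g)\}^{-1}$. This is the smaller of the squares of (11), with $\delta=0$, for the original and reflected data. The second agreement follows. ∎

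### C.2 Proof of Theorem 5

The ratio $\kappa/A(\kappa)$ is a smooth positive function of $|m|^2$, where $m=A(\kappa)e^{i\mu}$. We have

$$
C=|m|^2\kappa/A,\qquad\sqrt C\cos\mu=\sqrt{\kappa/A}\,\operatorname{Re}m .
$$

Thus $\beta$ is smooth on the whole open disk, with nonzero gradient at the origin. Elsewhere, its angular derivative is nonzero unless $\mu\in\{0,\pi\}$. At those directions, $\beta=\mp\rho(\kappa)$, where $\rho=\operatorname{arsinh}\sqrt C$ has positive derivative. Hence the gradient never vanishes, and $\beta$ takes every real value. In particular, $\Delta(X)$ has no atoms, so $q_*\le1/2$.

We next study one group along an arbitrary sequence of parameters, with $n\ge5$ fixed or with $n\to\infty$. Passing to subsequences leaves two cases.

**Convergent parameters.** For fixed $n$, the sample mean has full support in the disk. The limit law of $\widehat\beta-\beta$ therefore gives positive probability to both open half-lines. For $n\to\infty$, the central limit theorem and the delta method give a nondegenerate centred normal limit for $\sqrt n(\widehat\beta-\beta)$.

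**Diverging concentration.** Let $\kappa\to\infty$ and $U_j=\Theta_j-\mu\in(-\pi,\pi]$. Put

$$
\xi_j=\sqrt\kappa\sin U_j,\qquad\zeta_j=2\kappa(1-\cos U_j).
$$

Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, the pair $(\xi_j,\zeta_j)$ converges with all moments to $(Z,Z^2)$, where $Z\sim N(0,1)$. In particular, $1-A\sim(2\kappa)^{-1}$ and $A'\sim(2\kappa^2)^{-1}$. It follows that $e^\rho\sim2\sqrt\kappa$ and $d\rho/d\log(1-A)\to-1/2$.

Write $\varepsilon=\widehat\mu-\mu$ for the principal angular error, $r=\rho(\widehat\kappa)-\rho(\kappa)$, and $\bar R$ for the mean resultant length. The rotated sample mean is $1-\bar\zeta/(2\kappa)+i\bar\xi/\sqrt\kappa$. Therefore

$$
\sqrt\kappa\,\varepsilon=\bar\xi\{1+o_p(1)\},\qquad
2\kappa(1-\bar R)=\bar\zeta-\bar\xi^{\,2}\{1+o_p(1)\},
$$

$$
r=-\{\tfrac12+o_p(1)\}\log\frac{2\kappa(1-\bar R)}{E\zeta_1}.
$$

Formula (1) can be written as $e^\beta=e^{-\rho}\cos^2(\mu/2)+e^\rho\sin^2(\mu/2)$. Define the unit vector

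$$
v=e^{-\beta/2}\big(e^{-\rho/2}\cos(\mu/2),\ e^{\rho/2}\sin(\mu/2)\big),
$$

which we may assume converges. The addition formulas give

$$
e^{\widehat\beta-\beta}
=e^{-r}\Big(v_1\cos\frac\varepsilon2-e^{-\rho}v_2\sin\frac\varepsilon2\Big)^2
+e^{r}\Big(e^{\rho}v_1\sin\frac\varepsilon2+v_2\cos\frac\varepsilon2\Big)^2. \tag{19}
$$

For fixed $n$, (19) converges in law to

$$
Qv_1^2+(\bar Zv_1+v_2)^2/Q,
$$

where $\bar Z$ and $Q^2$ are the mean and empirical variance of $n$ standard normal observations. The pair $(\bar Z,Q)$ has full support in $\mathbb R\times(0,\infty)$. For every unit vector $v$, the limit is therefore below one and above one with positive probabilities.

For $n\to\infty$, expanding (19) gives

$$
\widehat\beta-\beta=(v_2^2-v_1^2)\,r+2v_1v_2\,\bar\xi+o_p(n^{-1/2}).
$$

Lyapunov's theorem gives $\sqrt n(r,\bar\xi)\Rightarrow N\{0,\operatorname{diag}(1/2,1)\}$. The two coefficients form a unit vector. Hence $\sqrt n(\widehat\beta-\beta)$ has a centred normal limit with variance in $[1/2,1]$.

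**Conclusion.** For fixed $n$, the portmanteau theorem shows that $P(\widehat\beta<\beta)$ and $P(\widehat\beta>\beta)$ are bounded away from zero over the whole family. Independence of the groups gives $q_*>0$.

If $\min(n_1,n_2)\to\infty$, every parameter sequence has a subsequence along which

$$
\{\Delta(X)-\Delta_\beta\}\big/(n_1^{-1}+n_2^{-1})^{1/2}
$$

has a nondegenerate centred normal limit. Hence $q_*\to1/2$.

The first bound in (12) is (7). For $\mathcal J_{1/2}$, Theorem 1 bounds each one-sided error by

$$
1-2q_*(1-\alpha/2)\le\alpha/2+(1-2q_*),
$$

which gives the second bound. The pointwise statement follows from (10), because the sandwich and model-based standard errors have the same limit after multiplication by $\sqrt N$. ∎
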